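\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof for Scheduling with Prediction Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that does not know its job sizes may be given several predictions of the best order in which to run the jobs. Dinitz, Im, Lavastida, Moseley, and Vassilvitskii showed that, if no small set of jobs dominates the optimum, it can achieve expected total completion time $(1+\eps)(\opt+\eta/\eps^5)$, where $\eta$ is the error of the best of $k$ predicted orders.

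We give a short, self-contained proof of this theorem. Our algorithm repeats one sample-and-select step under a geometrically growing time limit, and its analysis is a telescoping sum. The proof also gives a stronger bound: $1/\eps^5$ improves to $1/\eps$, and the assumption is needed only for sets of $O(\eps^{-3}\log(2k/\eps))$ jobs, however many jobs there are in total.
\end{abstract}

\section{Introduction}

Algorithms with predictions use learned advice about an instance to beat worst-case bounds when the advice is accurate~\cite{MV}. A standard example is non-clairvoyant scheduling, in which we minimize the total completion time of $n$ jobs of unknown sizes on one machine. Without advice the best competitive ratio is $2$, attained by Round-Robin~\cite{MPT}. Given a predicted order of the jobs, one can follow it and pay $\opt+\eta$, where $\eta$ is by definition the error of the prediction~\cite{LM}.

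With a portfolio of $k$ predicted orders, we would like to pay only for the error of the best one. The obstacle is that the orders can be compared only by running jobs, and every job that we run delays all the others.

\paragraph{Previous work on multiple predictions.}
Dinitz et al.~\cite{DILMV} introduced this problem. Their main result (Theorem~5.1 in the arXiv version) is an algorithm with expected cost at most $(1+\eps)(\opt+\eta/\eps^5)$, where $\eta$ is the smallest error in the portfolio. It assumes that any $\Theta(\eps^{-4}(\log\log n+\log k+\log(1/\eps)))$ jobs can be scheduled by themselves at cost at most $c\eps\cdot\opt$, for a small constant $c$. In each round their algorithm estimates a quantile of the remaining sizes, labels every prediction good or bad, and acts according to whether a good one exists.

Eli\'a\v{s} et al.~\cite{EKMM} gave a simpler method: complete a random sample of pairs of jobs, and then follow the order that did best on the sample. Benomar et al.~\cite{BCLS} extended it from orders to more general scheduling algorithms. These results lose an additive $O(n^{5/3}(\log k)^{1/3}\max_j p_j)$, so they do not imply the theorem of~\cite{DILMV}. For example, take $\sqrt n$ jobs of size $1$ and let the rest have size $1/n$. For fixed $k$ and $\eps$ and large $n$ the assumption of~\cite{DILMV} holds, while $\opt=\Theta(n)$ is far below the additive term. We know of no earlier proof of the theorem other than the original.

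\subsection{Our Results and Contributions}

We prove the theorem of Dinitz et al.\ using a different algorithm. Apart from the pairwise formulas for total completion time, the only outside fact we need is Hoeffding's lemma.

\paragraph{A simpler proof.}
Each round has a cap $t$ on how long a job may be run, and the cap grows by a constant factor from round to round. A \emph{plan} runs a prefix of one predicted order under the cap. We price a plan by the delay it causes, plus a surcharge of $(1+\eps)t$ for every pair of jobs that it leaves waiting. The algorithm executes the plan that is cheapest on a sample of pairs.

The surcharge is the new ingredient, and it serves as the potential function. When it is refunded in the next round, the $\eps t$ part pays for that round's sampling. The $t$ part makes the remaining cost telescope to the cost of the best order. Consequently we never have to show that a round makes progress. We need no quantile estimates, no good and bad predictions, no failure events or union bound over rounds, no Round-Robin in the background, and no rounding of job sizes.

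\paragraph{A stronger guarantee.}
The coefficient of $\eta$ drops from $(1+\eps)/\eps^5$ to $(1+\eps)/\eps$. The assumption on the instance becomes an explicit additive term involving only the $O(\eps^{-3}\log(2k/\eps))$ largest jobs. In particular, the $\log\log n$ disappears.

\subsection{Related Work}

Several of our ingredients come from earlier papers. From Dinitz et al.~\cite{DILMV} we keep the idea of running prefixes of the predictions under a cap, the observation that $x$ misplaced big jobs force $x^2$ inversions, and the use of Round-Robin for the last few jobs. Their sampling by partial processing builds on Im et al.~\cite{IKMP}. Choosing a schedule from its delays on sampled pairs is the method of~\cite{EKMM,BCLS}, and we use essentially their sample size within each round. Restarting jobs under randomly shifted geometric caps was analyzed, without predictions, by J\"ager et al.~\cite{JSSW}, and \cite{DILMV} uses such a random shift to round job sizes. Accounting by pairwise delays goes back to~\cite{MPT}, and the expression of $\eta$ through inversions is due to Lindermayr and Megow~\cite{LM}.

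Non-clairvoyant scheduling with a single prediction was first studied in~\cite{PSK}; see~\cite{BP,LCL} for recent results on its consistency--robustness trade-off. Multiple predictions for other online problems are considered in~\cite{GP,AGKP}.

\section{Selecting from Samples}

We begin with the standard guarantee for empirical risk minimization over a finite class. It follows from Hoeffding's lemma~\cite{H}: if a random variable $X$ takes values in $[0,B]$, then $\E e^{\theta(\E X-X)}\le e^{\theta^2B^2/8}$ for every real $\theta$.

\begin{lemma}\label{lem:erm}
Let $f_1,\dots,f_M$ be functions from a finite probability space to $[0,B]$, with means $\mu_1,\dots,\mu_M$. Let $\hat\mu_1,\dots,\hat\mu_M$ be their averages on a common sample of $r$ independent points, and let $v$ minimize $\hat\mu_v$. Then $\E\mu_v\le\min_u\mu_u+B\sqrt{\ln M/(2r)}$.
\end{lemma}

\begin{proof}
Let $Z=\max_u(\mu_u-\hat\mu_u)$. For every $u$ we have $\mu_v\le\hat\mu_v+Z\le\hat\mu_u+Z$, and so $\E\mu_v\le\mu_u+\E Z$. For $\theta>0$, Jensen's inequality and Hoeffding's lemma give
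\[
e^{\theta\E Z}\le\sum_u\E e^{\theta(\mu_u-\hat\mu_u)}\le Me^{\theta^2B^2/(8r)}.
\]
Thus $\E Z\le(\ln M)/\theta+\theta B^2/(8r)$, and optimizing $\theta$ proves the lemma.
\end{proof}

\section{Scheduling with Predicted Permutations}

A set $J$ of $n$ jobs is available at time $0$ on one machine, and preemption is allowed. The scheduler learns the size $p_j>0$ of job $j$ only when $j$ finishes. It receives $k$ permutations $\sigma_1,\dots,\sigma_k$ of $J$ and seeks to minimize the sum of completion times.

Let $\cost(\sigma)$ be the cost of running the jobs in the order $\sigma$, and write $a\prec_\sigma b$ if $a$ comes before $b$. Let $\opt(S)$ be the optimal cost for the jobs $S\subseteq J$ alone, which is attained by running the shortest job first. Adding up the delay within each pair of jobs gives
\begin{equation}\label{eq:pairs}
\cost(\sigma)=\sum_{j\in J}p_j+\sum_{a\prec_\sigma b}p_a,
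\qquad
\opt(S)=\sum_{j\in S}p_j+\sum_{\{a,b\}\subseteq S}\min(p_a,p_b).
\end{equation}
Under Round-Robin, two jobs each delay the other by $\min(p_a,p_b)$, so Round-Robin on $S$ costs at most $2\opt(S)$. We write $\opt=\opt(J)$ and $\opt_s=\max_{|S|\le s}\opt(S)$. The error of $\sigma$ is
\begin{equation}\label{eq:eta}
\eta(\sigma):=\cost(\sigma)-\opt=\sum_{a\prec_\sigma b}\max(p_a-p_b,0).
\end{equation}

We prove the following bound, which holds on every instance.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ and $k\ge1$, there are an integer $s=O(\eps^{-3}\log(2k/\eps))$ and a randomized non-clairvoyant algorithm whose expected total completion time is at most
\[
\Big(1+\frac\eps2\Big)\opt+\frac{1+\eps}{\eps}\min_{\ell\in[k]}\eta(\sigma_\ell)+3\,\opt_s .
\]
\end{theorem}

If $\opt_s\le\frac\eps6\opt$, this is at most $(1+\eps)(\opt+\min_\ell\eta(\sigma_\ell)/\eps)$. Section~\ref{sec:original} deduces the exact statement of~\cite{DILMV}.

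\subsection{Algorithm}

Set
\[
\lambda=e^8,\qquad K=(40\lambda/\eps)^3,\qquad s=\lceil 2K\ln(4kK)\rceil .
\]
Given a cap $t$, call a job $j$ \emph{small} if $p_j\le t$ and \emph{big} otherwise. To \emph{probe} $j$ is to run it from scratch for $\min(p_j,t)$ time units. A probe reveals this number and whether $j$ is small.

The algorithm keeps a set $U$ of \emph{waiting} jobs, initially $J$. A job is removed from $U$ only after it has been run in full, and we charge its removal time as its completion time. The total charge is therefore the integral of $|U|$ over time. Restarts are only an accounting device: if a job really finishes early because of previous work, then its size is known, and we idle whenever the algorithm would run it. The true cost is at most the charge.

Let $m=|U|$. A \emph{plan} $\pi$ is specified by $\ell\in[k]$ and $h\in\{0,\dots,m\}$. It probes the first $h$ jobs of $U$ in the order $\sigma_\ell$, and removes each small one at the end of its probe. There are $M=k(m+1)$ plans. The \emph{price} of a pair $\{a,b\}\subseteq U$ under $\pi$ is the sum of
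\begin{itemize}
\item the time $\pi$ spends on $a$ while $b$ is waiting,
\item the time $\pi$ spends on $b$ while $a$ is waiting, and
\item a surcharge of $(1+\eps)t$ if $\pi$ removes neither job.
\end{itemize}
A price lies in $[0,4t]$. Moreover, probing just $a$ and $b$ tells us their price under \emph{every} plan. Let $D(\pi)$ be the sum of the prices of all pairs in $U$.

\paragraph{Step 1. Choosing the Caps.}
Run a uniformly random job to completion and remove it. Let $p$ be its size. Draw $\rho$ uniformly from $[0,1)$, and set $t_i=\lambda^{i-\rho}p/n^2$ for $i\ge0$.

\paragraph{Step 2. Sampling and Selecting.}
For rounds $i=1,2,\dots$, as long as $m=|U|>s$, do the following with cap $t_i$. Draw $r=\lceil(m^2\ln M)^{1/3}\rceil$ pairs of distinct jobs of $U$, independently and uniformly. Probe both jobs of each pair, without removing any. Then execute a plan whose total price on the sample is smallest.

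\paragraph{Step 3. Finishing.}
Run Round-Robin on the at most $s$ jobs left in $U$.

\subsection{Analysis of the Algorithm's Performance}

Fix any $\sigma\in\{\sigma_1,\dots,\sigma_k\}$, and abbreviate $\prec_\sigma$ to $\prec$ and $\eta(\sigma)$ to $\eta$. The \emph{cost} of a round is the integral of $|U|$ over that round. We first show that a round does almost as well as its cheapest plan.

\begin{lemma}\label{lem:round}
Consider a round with cap $t$ that starts with a given set $U$ of $m>s$ jobs. Let $A$ be its cost and $m'$ the number of jobs waiting at its end. Then
\[
\E\left[A+(1+\eps)t\binom{m'}2\right]\le\min_\pi D(\pi)+\frac{\eps t}{\lambda}\binom m2 .
\]
\end{lemma}

\begin{proof}
Sampling costs at most $2rtm$. While the chosen plan $\hat\pi$ is executed, the jobs wait at most $tm$ in total for their own probes. All other waiting, together with the surcharges $(1+\eps)t\binom{m'}2$, adds up to exactly $D(\hat\pi)$. By Lemma~\ref{lem:erm} and $r^3\ge m^2\ln M$,
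\[
\E D(\hat\pi)-\min_\pi D(\pi)\le\binom m2\cdot4t\sqrt{\frac{\ln M}{2r}}\le2rtm .
\]
So the left side of the lemma is at most $\min_\pi D(\pi)+5rtm$. Since $m>s$, we have
\[
\ln M\le\ln(2km)=\ln(4kK)+\ln\frac m{2K}\le\frac mK .
\]
Hence $r\le2(m^2\ln M)^{1/3}\le\frac{\eps m}{20\lambda}$, and $5rtm\le\frac{\eps t}{\lambda}\cdot\frac{m^2}4\le\frac{\eps t}\lambda\binom m2$.
\end{proof}

Next we show that some prefix of $\sigma$ is a cheap plan. For $t>0$, count the big jobs and the inversions at level $t$ in the \emph{whole} instance:
\[
N(t)=|\{j:p_j>t\}|,\qquad I(t)=|\{(a,b):a\prec b,\ p_a>t\ge p_b\}| .
\]
Put $g(t)=2\eps N(t)^2+8I(t)/\eps$. This function does not depend on the run of the algorithm.

\begin{lemma}\label{lem:plan}
For every $U\subseteq J$ and every cap $t$,
\[
\min_\pi D(\pi)\le\sum_{a,b\in U:\ a\prec b}\min(p_a,t)+t\,g(t).
\]
\end{lemma}

\begin{proof}
Write $N=N(t)$ and $I=I(t)$. Let $h$ be the number of small jobs in $U$, let $P$ consist of the first $h$ jobs of $U$ in the order $\sigma$, and let $Q=U\setminus P$. Then $|Q|\le N$, and the number $x$ of big jobs in $P$ equals the number of small jobs in $Q$. Each of the former precedes each of the latter, so $x^2\le I$.

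Consider the plan that probes $P$ in the order $\sigma$. The table bounds how far the price of a pair $a\prec b$ exceeds $\min(p_a,t)$.
\begin{center}
\begin{tabular}{llll}
\toprule
earlier job $a$ & price & excess & number of pairs\\
\midrule
small, in $P$ & $p_a$ & $0$ & (not needed)\\
big, in $P$ & $\le4t$ & $\le3t$ & $\le xN+I$\\
small, in $Q$ & $(1+\eps)t$ & $\le2t$ & $\le xN$\\
big, in $Q$ & $(1+\eps)t$ & $\eps t$ & $\le N^2/2$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, $a$ is removed before any time is spent on $b$. In the second, either $b$ is big or the pair is counted by $I$. In the last two, $b$ also lies in $Q$, so neither job is probed.

The total excess is at most $t(\eps N^2/2+5xN+3I)$. Since $xN\le\eps N^2/4+x^2/\eps$, $x^2\le I$ and $\eps\le1$, this is at most $t\,g(t)$.
\end{proof}

The random shift turns the sum of these excesses into an integral.

\begin{lemma}\label{lem:shift}
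$\displaystyle\E\sum_{i\ge1}t_i\,g(t_i)\le\frac{4\eps\,\opt+8\eta/\eps}{\ln\lambda}=\frac\eps2\opt+\frac\eta\eps$.
\end{lemma}

\begin{proof}
Given $p$, the cap $t_i$ has density $1/(t\ln\lambda)$ on $(\lambda^{i-1}p/n^2,\lambda^ip/n^2]$. These intervals are disjoint, so the expectation is at most $\frac1{\ln\lambda}\int_0^\infty g(t)\,dt$. Integrating one pair at a time and using \eqref{eq:pairs} and \eqref{eq:eta}, we get
\[
\int_0^\infty N(t)^2\,dt=\sum_{(a,b)\in J\times J}\min(p_a,p_b)\le2\,\opt
\qquad\text{and}\qquad
\int_0^\infty I(t)\,dt=\eta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on Step~1, which fixes all the caps. Let $A_i$ be the cost of round $i$, and let $U_i$ be the waiting set after $i-1$ rounds. Define the potential
\[
\Phi_i=(1+\eps)\,t_{i-1}\binom{|U_i|}2 .
\]
Suppose that round $i$ takes place. We combine Lemmas~\ref{lem:round} and~\ref{lem:plan} and subtract $\Phi_i$. Since $t_i/\lambda=t_{i-1}$, the $\eps$ part of $\Phi_i$ cancels the last term of Lemma~\ref{lem:round}. Thus, given the earlier rounds,
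\begin{align*}
\E[A_i+\Phi_{i+1}-\Phi_i]
&\le\sum_{a,b\in U_i:\ a\prec b}\big(\min(p_a,t_i)-t_{i-1}\big)+t_i\,g(t_i)\\
&\le\sum_{a,b\in J:\ a\prec b}\big(\min(p_a,t_i)-\min(p_a,t_{i-1})\big)+t_i\,g(t_i).
\end{align*}
Every term in the last line is nonnegative and does not depend on the earlier rounds. The bound therefore also holds if round $i$ does not take place, in which case we set $A_i=0$ and $\Phi_{i+1}=\Phi_i$. Sum over $i\le L$, so that both sides telescope. Dropping $\Phi_{L+1}\ge0$ and letting $L\to\infty$ gives
\[
\E\sum_{i\ge1}A_i\le\Phi_1+\sum_{a\prec b}p_a+\sum_{i\ge1}t_i\,g(t_i).
\]
The right side is finite because $g(t)=0$ for $t\ge\max_jp_j$. Each round costs at least $\min(t_1,\min_jp_j)>0$, so Step~2 ends with probability one. Also, $\Phi_1\le t_0n^2\le p\le\opt_s$.

Now average over Step~1. That step costs $np$, which has expectation $\sum_jp_j$, and Step~3 costs at most $2\,\opt_s$. By Lemma~\ref{lem:shift}, the expected total charge is at most
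\[
\sum_jp_j+\sum_{a\prec b}p_a+\frac\eps2\opt+\frac\eta\eps+3\,\opt_s .
\]
By \eqref{eq:pairs}, the first two sums add up to $\cost(\sigma)=\opt+\eta$, which proves the theorem.
\end{proof}

\subsection{Recovering the Original Guarantee}\label{sec:original}

We now check that the theorem of Dinitz et al.\ follows with its stated coefficients, whatever constant is hidden in its $\Theta(\cdot)$. As in the introduction of~\cite{DILMV}, the assumption concerns sets of \emph{at most} the given size. Logarithms inside $\Theta(\cdot)$ are taken to be at least $1$.

\begin{corollary}[Theorem 5.1 of \cite{DILMV}]
Let $\eps>0$ and $s_0=\Theta(\eps^{-4}(\log\log n+\log k+\log(1/\eps)))$. Assume that $\opt_{s_0}\le c\eps\cdot\opt$ for a sufficiently small absolute constant $c>0$. Then some randomized algorithm has expected total completion time at most $(1+\eps)\opt+(1+\eps)\eps^{-5}\eta(\sigma_\ell)$ for every $\ell\in[k]$.
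\end{corollary}

\begin{proof}
For $\eps\ge1$ Round-Robin suffices, so let $\eps<1$. Then $s\le\Gamma s_0$ for some absolute integer constant $\Gamma$. List the job sizes as $q_1\ge q_2\ge\cdots$, padded with zeros, so that $\opt_s=\sum_{i\le s}iq_i$. Grouping the indices into consecutive blocks of length $\Gamma$ gives
\[
\opt_s\le\sum_{u\le s_0}\Gamma\cdot\Gamma u\,q_u=\Gamma^2\opt_{s_0}.
\]
With $c=1/(6\Gamma^2)$ we get $3\,\opt_s\le\frac\eps2\opt$. Now apply Theorem~\ref{thm:main} and $\eps^{-1}\le\eps^{-5}$.
\end{proof}

\section{Conclusion}

Charging a plan for the pairs of jobs that it leaves waiting reduces scheduling with a prediction portfolio to one empirical risk minimization per scale of job sizes. We have not optimized the constants, and the one in $s$ is large. The value $\lambda=e^8$ serves only to produce the stated coefficients. The same proof with $\lambda=e$ gives $(1+4\eps)\opt+(1+8/\eps)\eta+3\,\opt_s$ with a much smaller $s$.

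In the other direction, taking $\eps=1$ and $\lambda=e^{8/\gamma}$ for $\gamma\in(0,1]$ gives expected cost at most $(1+\gamma)\min_\ell\cost(\sigma_\ell)+3\,\opt_s$, with $s=e^{O(1/\gamma)}\log(2k)$. We leave open whether this guarantee is possible with $s$ polynomial in $1/\gamma$ and $\log k$.

\end{document}
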